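# The Sharp Loop Gain of the General Intermixed Iteration in Finite-Dimensional Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Suwannaut's convergence theorem for the general intermixed iteration requires the loop gain $K=\gamma^2\rho_1\rho_2/\bar\gamma^2$ to be less than $1$. We find the optimal bound in finite-dimensional spaces, where the strongly positive operator is not required to be self-adjoint. The bound is $1$ if both solution sets have dimension at least two. It is $\sqrt{9+6\sqrt3}\approx4.404$ if one has dimension one and the other at least two. Otherwise no bound is needed. Below the bound, under standard control conditions and with weights bounded away from zero, every cluster point of a bounded run solves the limiting system of variational inequalities. Above it, convergence can fail from almost every starting point although the solution is unique. The middle constant lies beyond the reach of area-contraction criteria. In $\ell^2$, strong convergence can fail for every $K>1$, even when both solution sets are single points.

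**MSC:** 47H09; 47J25; 34C25; 90C33

**Keywords:** intermixed iteration; equilibrium problem; variational inequality problem; small-gain condition; periodic orbit

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. For $F:C\times C\to\mathbb R$ and $B:C\to H$, the solution sets of the *equilibrium problem* [1] and the *variational inequality problem* are
$$EP(F)=\{x\in C:F(x,y)\ge0\ \ \forall y\in C\},$$
$$VI(C,B)=\{x\in C:\langle Bx,y-x\rangle\ge0\ \ \forall y\in C\}.$$

In 2015, Yao, Kang and Li [2] proposed the intermixed algorithm, in which each of two sequences supplies the viscosity term of the other. In 2018, Suwannaut [3] adapted it to equilibrium problems. In 2020, Suwannaut [4] added a strongly positive operator and obtained *the general intermixed iteration*: for $x_1,y_1\in C$,
$$\begin{cases}
u_n=T_{r_n}x_n,\qquad v_n=P_C\big(I-\lambda\sum_{j=1}^Nb_n^jB_j\big)y_n,\\[2pt]
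x_{n+1}=(1-\beta_n)x_n+\beta_nP_C\big(\alpha_n\gamma f(y_n)+(I-\alpha_nA)u_n\big),\\[2pt]
y_{n+1}=(1-\beta_n)y_n+\beta_nP_C\big(\alpha_n\gamma g(x_n)+(I-\alpha_nA)v_n\big).
\end{cases}\tag{1.1}$$
Here $P_C$ is the metric projection and $T_r$ is the resolvent of $F$. We use the following assumptions.

- **(H1)** $F(x,x)=0$ and $F(x,y)+F(y,x)\le0$. The bifunction $F$ is upper hemicontinuous in its first variable, and convex and lower semicontinuous in its second. The set $\Omega_1=EP(F)$ is nonempty.
- **(H2)** Each $B_j:C\to H$ is $\delta$-inverse strongly monotone, $0<\lambda<2\delta$, and $\Omega_2=\bigcap_jVI(C,B_j)$ is nonempty.
- **(H3)** The maps $f,g:C\to H$ are Lipschitz with constants $\rho_1,\rho_2>0$, and $\gamma>0$. The operator $A$ is bounded and linear, with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ for some $\bar\gamma>0$.
- **(H4)** $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. The sequences $\{\beta_n\}$ and $\{r_n\}$ lie in compact subsets of $(0,1)$ and $(0,\infty)$, respectively. Also $\sum_jb_n^j=1$ and $\inf_{n,j}b_n^j>0$.

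The iteration is meant to find $(\tilde x,\tilde y)\in\Omega:=\Omega_1\times\Omega_2$ such that
$$\langle A\tilde x-\gamma f(\tilde y),x-\tilde x\rangle\ge0,\qquad
\langle A\tilde y-\gamma g(\tilde x),y-\tilde y\rangle\ge0\qquad\forall(x,y)\in\Omega.\tag{1.2}$$

**Remark 1.1.** Our formulation relates to [4] as follows.

1. In [4], $F=\sum_ia_iF_i$. We work with $EP(F)$ because it can be larger than $\bigcap_iEP(F_i)$; see [5].
2. We assume a lower bound on the weights $b_n^j$, but no bounded variation conditions.
3. The limit printed in [4, Theorem 3.1] has $A\tilde x$ and $A\tilde y$ interchanged, and $f$ in place of $g$. The corrected system is (1.2).
4. As in [4, Definition 2.1], $A$ need not be self-adjoint.

Define the *loop gain*
$$K=\frac{\gamma^2\rho_1\rho_2}{\bar\gamma^2}.$$
The hypotheses of [2–4] all imply $K<1$. We ask how large $K$ can be. Let $d_i$ be the dimension of the affine hull of $\Omega_i$, and put
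$$K(d_1,d_2)=\begin{cases}
1,&\min\{d_1,d_2\}\ge2,\\
K_*:=\sqrt{9+6\sqrt3},&\min\{d_1,d_2\}=1<\max\{d_1,d_2\},\\
\infty,&\text{otherwise.}
\end{cases}\tag{1.3}$$
Theorem 3.1 shows that, if $\dim H<\infty$ and $K<K(d_1,d_2)$, every cluster point of a bounded run solves (1.2). Example 4.1 shows that neither finite constant can be increased. Example 4.2 shows that finite dimensionality cannot be dropped.

The main point is the constant $K_*$. For $K>1$, problem (1.2) need not be monotone, so the theory of monotone hierarchical problems [6, 7] does not apply. The closest earlier tools are the area-contraction criteria for smooth differential equations of Smith [8] and Li and Muldowney [9, 10]. Small-gain versions are due to Ofir, Ovseevich and Margaliot [11] and Angeli, Martini, Innocenti and Tesi [12].

No such criterion covers all systems with a given gain $K\ge4$. Indeed,
$$\dot x=-x+Ky_1,\qquad\dot y_1=-y_1+x,\qquad\dot y_2=-y_2$$
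has the eigenvalues $\sqrt K-1$ and $-1$. Their sum is nonnegative, so areas are not contracted at the origin in any metric.

Our proof allows areas to grow. We span an orbit by the responses of the $y$-equation to slowed-down copies of $x(t)$, and bound the area of this surface by a line integral along the orbit. We then show that the same line integral reduces the growth of area. The two estimates meet exactly at $K_*$. The use of spanning surfaces goes back to [8–10], storage functions to Willems [13], and the comparison of an iteration with a limiting flow follows Benaïm and Hirsch [14].

## 2. Preliminaries

We write $N_\Omega$ for the normal cone, and $|\cdot|$ for Euclidean norms. For bivectors, $|a\wedge b|^2=|a|^2|b|^2-\langle a,b\rangle^2$. The letter $D$ denotes constants that may change from line to line.

**Lemma 2.1** ([15]; [4, Lemma 2.7]). *Assume (H1) and (H2).*

*(i) For $r>0$ and $x\in H$, there is a unique $u=T_rx\in C$ with $F(u,y)+r^{-1}\langle y-u,u-x\rangle\ge0$ for all $y\in C$. The map $T_r$ is firmly nonexpansive, with fixed point set $\Omega_1$.*

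*(ii) If $b^j>0$ and $\sum b^j=1$, then $P_C(I-\lambda\sum b^jB_j)$ has fixed point set $\Omega_2$.*

The map $(r,x)\mapsto T_rx$ is continuous by the resolvent identity. Since $\sum b^jB_j$ is $\delta$-inverse strongly monotone, the map in (ii) is averaged, with a constant independent of the weights.

**Lemma 2.2** (see [16, Chapter III]). *Let $\Omega\subset\mathbb R^n$ be nonempty, closed and convex, and let $G:\mathbb R^n\to\mathbb R^n$ be $L$-Lipschitz. For $z_0\in\Omega$, the inclusion*
$$\dot z\in G(z)-N_\Omega(z),\qquad z(0)=z_0,\tag{2.1}$$
*has a unique locally Lipschitz solution $\phi_tz_0$, $t\ge0$. The map $\phi_t$ is $e^{Lt}$-Lipschitz. As $\varepsilon\to0$, the solutions of $\dot z=G(z)-\varepsilon^{-1}(z-P_\Omega z)$ starting at $z_0$ converge to $\phi_tz_0$, locally uniformly in $t$.*

By Gronwall's inequality, the last assertion persists if we add to the vector field a perturbation that tends uniformly to zero. At interior times of differentiability, $\dot z(t)$ is orthogonal to $N_\Omega(z(t))$. Hence
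$$|\dot z|^2=\langle G(z),\dot z\rangle\quad\text{a.e.}\tag{2.2}$$
If $\Omega$ is a product, this holds in each factor.

**Lemma 2.3.** *(i) If paths with a common Lipschitz constant converge uniformly, and continuous one-forms converge locally uniformly, then the line integrals converge.*

*(ii) If $\Sigma$ is a Lipschitz path and $x$ is a Lipschitz function into its parameter interval, then line integrals along $\Sigma\circ x$ depend only on the end values of $x$.*

*Proof.* In (i), the derivatives converge weakly. Part (ii) is clear for piecewise linear $x$ and follows in general from (i). ∎

We now fix the constants of the proof. Let $p=1/\sqrt3$ and $q=1-p$, and let $c$ be the positive root of $c^2+q^2c=4pq$. Then $c<1$ and
$$q^2+4pq=2p,\qquad K_*^2=\frac2{pq^2},\qquad\frac1c=\frac{c+q^2}{4pq}.\tag{2.3}$$
Define the positive numbers
$$\mu_1=\frac q2,\quad\mu_2=\frac{c(2p-1)}{2pq},\quad\mu_3=\frac{2(1-c)}c,\quad
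\theta_1=\frac{2p-c}{4q},\quad\theta_2=\frac{1-c}q.$$

**Lemma 2.4.** *(i) We have $4\theta_1>\theta_2$ and*
$$\theta_1+\frac{p(1-c)}c=\mu_1,\qquad\frac{2\theta_1}p-\theta_2=\mu_2,\qquad
\frac{4p-1}{p^2}\theta_1-\theta_2=\frac{1-c^2}{cp}.$$

*(ii) For $0\le\psi\le1+c$, put $\chi=\psi(1+c-\psi)/c$ and*
$$h_1(\psi)=\frac1q\sqrt{2q\chi+(1-2q)\psi},\qquad
h_2(\psi)=\frac c{2pq}\sqrt{4pq\chi+(1-4pq)\psi}.$$
*Then $h_1+h_2\le(2+\mu_3)(1+c)$.*

*Proof.* (i) The inequality is $2p>1$. The first two identities follow by substituting (2.3). After multiplication by $4q$, both sides of the third equal $4-6p+(7-12p)c$.

(ii) The function $h=h_1+h_2$ is concave. By (2.3),
$$h(1)=\frac{2p+c}{2pq}=2+\frac2c=(2+\mu_3)(1+c).$$
Since $\chi'(1)=1-1/c$,
$$2h'(1)=\frac1q\Big(1-\frac{2q}c\Big)+\frac c{2pq}\Big(1-\frac{4pq}c\Big)=h(1)-\frac2c-2=0.$$
Thus $h$ attains its maximum at $1$. ∎

The next two lemmas concern the system
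$$\dot x=f(y)-m(x),\qquad\dot y=g(x)-M(y),\qquad z=(x,y)\in\mathbb R\times\mathbb R^d,\tag{2.4}$$
where all four maps are smooth and globally Lipschitz, and
$$|\nabla f|\le K,\qquad|g'|\le1,\qquad m'\ge1,\qquad\langle M'(y)v,v\rangle\ge|v|^2.\tag{2.5}$$
For $s\ge0$, its flow $\phi_s$ is $e^{(K+1)s}$-Lipschitz, whatever the Lipschitz constants of $m$ and $M$. The map $M$ has a smooth $1$-Lipschitz inverse. We put $\bar y=M^{-1}\circ g$.

For two vectors $\zeta_i=(\xi_i,v_i)\in\mathbb R\times\mathbb R^d$, define
$$w=\xi_1v_2-\xi_2v_1,\qquad W=v_1\wedge v_2,$$
and the weighted area
$$\mathcal A(\zeta_1,\zeta_2)=\sqrt{(1+c)\Big(|w|^2+\frac c{pq}|W|^2\Big)}.$$
We use the one-forms
$$\omega=\langle g(x),dy\rangle,\qquad\eta=\mu f(y)\,dx+\mu_2\omega,$$
with $\mu$ chosen in the following lemma.

**Lemma 2.5.** *Suppose that $K<K_*$ or $d=1$. There are $\mu>\mu_1$, $S>0$ and a probability measure $\pi$ on $[0,S]$, depending only on $K$ and $d$, such that $\Theta=\int\phi_s^*\eta\,d\pi(s)$ satisfies*
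$$|d\Theta(\zeta_1,\zeta_2)|\le\mu_3\mathcal A(\zeta_1,\zeta_2)$$
*at every point and for all $\zeta_1,\zeta_2$.*

*Proof.* We may assume that $\zeta_1,\zeta_2$ are independent. Transport them by the linearized flow. With $a=\nabla f(y)$ and $b=g'(x)$,
$$\dot\xi_i=\langle a,v_i\rangle-m'\xi_i,\qquad\dot v_i=\xi_ib-M'v_i.$$
The compression of $M'$ to any plane has trace at least $2$. Therefore
$$\langle\dot w,w\rangle\le-2|w|^2+\langle a\wedge w,W\rangle,\qquad
\langle\dot W,W\rangle\le-2|W|^2+\langle b\wedge w,W\rangle.$$
Also $d\eta(\zeta_1,\zeta_2)=\langle\mu_2b-\mu a,w\rangle$.

If $d=1$, then $W=0$ and $|w(s)|\le e^{-2s}|w(0)|$. Take any $\mu>\mu_1$, and let $\pi$ be the point mass at a sufficiently large $S$.

Now let $K<K_*$, and first take $\mu=\mu_1$. At a given time, normalize the vectors so that $\mathcal A=1+c$, and put $\psi=|w|^2$. Then $|w|^2|W|^2=pq\chi$. The Cauchy–Schwarz inequality and (2.3) give
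$$\begin{aligned}
\dot{\mathcal A}+2\mathcal A+|d\eta|
&\le|a\wedge w||W|+\mu_1|\langle a,w\rangle|+\frac c{pq}|b\wedge w||W|+\mu_2|\langle b,w\rangle|\\
&\le K\sqrt{pq\chi+\mu_1^2\psi}+\sqrt{\frac{c^2}{pq}\chi+\mu_2^2\psi}\\
&=\frac K{K_*}h_1(\psi)+h_2(\psi).
\end{aligned}$$
We have $h_1>0$ except at $\psi=0$, where both terms vanish. By Lemma 2.4(ii), the maximum of the last expression is thus strictly less than $(2+\mu_3)(1+c)$.

This strict margin allows us to increase $\mu$ slightly. By homogeneity, we obtain $\mu>\mu_1$ and $0<\tau<\mu_3$ with
$$\dot{\mathcal A}+|d\eta|\le\tau\mathcal A.$$
Consequently $\int_0^Se^{-\tau s}|d\eta|\,ds\le\mathcal A|_{s=0}$ for every $S$. Since $\tau<\mu_3$, we can choose $S$ so that $d\pi=\mu_3e^{-\tau s}ds$ has mass $1$ on $[0,S]$. ∎

For a Lipschitz path $\Gamma$, put
$$J(\Gamma)=\int\Big(\int_{\phi_s\circ\Gamma}\eta\Big)d\pi(s)-\mu_2\int_\Gamma\omega.\tag{2.6}$$
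Thus $J(\Gamma)=\int_\Gamma\vartheta$, where $\vartheta=\Theta-\mu_2\omega$.

**Lemma 2.6.** *Suppose that $K<K_*$ or $d=1$. Let $\Gamma$ be the restriction to $[t_0,t_1]$ of a solution $z=(x,y)$ of (2.4), and let $\bar\Gamma(t)=(x(t),\bar y(x(t)))$. Then*
$$J(\Gamma)-J(\bar\Gamma)\le\mu_1\int_{t_0}^{t_1}\dot x^2dt
+D\sum_{i=0}^1\big(1+|z(t_i)|+|\dot z(t_i)|\big)|\dot z(t_i)|,\tag{2.7}$$
*where $D$ depends only on $K$, $d$ and an upper bound for $|f(0)|+|g(0)|$.*

*Proof.* Replace $x(t)$ by $x(t_1)$ for $t>t_1$. For $0<\sigma\le1$ and $t\ge t_0$, define $Y(t,\sigma)$ by
$$\sigma\,\partial_tY+M(Y)=g(x(t)),\qquad M(Y(t_0,\sigma))=g(x(t_0))-\sigma\dot y(t_0).$$
Then $Y(t,1)=y(t)$ on $[t_0,t_1]$. Put
$$U=\partial_tY,\qquad V=-\partial_\sigma Y,\qquad k=\tfrac d{dt}g(x(t)),$$
so that $|k|\le|\dot x|$. The functions $U,V$ are continuous, and for $t\ne t_1$,
$$\sigma\,\partial_tU+M'(Y)U=k,\qquad\sigma\,\partial_tV+M'(Y)V=U.\tag{2.8}$$

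At $t=t_0$ we have $|V|\le|U|=|\dot y(t_0)|$. By (2.8), $\sigma\partial_t|U|\le|k|-|U|$ and $\sigma\partial_t|V|\le|U|-|V|$ a.e. Hence $U,V$ are bounded and tend to $0$ as $t\to\infty$, uniformly in $\sigma$. Moreover,
$$\int_{t_1}^\infty|U|\,dt\le\sigma|U(t_1,\sigma)|,\qquad|Y-\bar y(x(t))|\le\sigma|U|.\tag{2.9}$$

For real $\alpha,\beta$, (2.8) gives
$$\frac\sigma2\partial_t|\alpha U+\beta V|^2\le\langle\alpha(k-U)+\beta(U-V),\alpha U+\beta V\rangle.$$
Since $4\theta_1>\theta_2$ and $p<1$, the function
$$E=4\theta_1|U|^2-2\theta_2\langle U,V\rangle+\frac{4\theta_1}p|V|^2$$
is a sum of such squares. Therefore $E\ge0$ and, by Lemma 2.4(i),
$$\begin{aligned}
\frac\sigma2\partial_tE
&\le4\theta_1\Big[\langle k-U,U\rangle+\frac1p\langle U-V,V\rangle\Big]
-\theta_2\big[\langle k-U,V\rangle+\langle U-V,U\rangle\big]\\
&=\theta_1\Big[|k|^2+\frac2p\langle k,V\rangle-\frac{4p-1}{p^2}|V|^2-\Big|k-2U+\frac Vp\Big|^2\Big]\\
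&\qquad-\theta_2\big[\langle k,V\rangle+|U-V|^2-|V|^2\big]\\
&\le\theta_1\dot x^2+\mu_2\langle k,V\rangle-\theta_2|U-V|^2-\frac{1-c^2}{cp}|V|^2.
\end{aligned}$$

Consider the surface $\mathcal Z(t,\sigma)=(x(t),Y(t,\sigma))$ and its tangent vectors
$$\zeta_1=\partial_t\mathcal Z=(\dot x,U),\qquad\zeta_2=-\partial_\sigma\mathcal Z=(0,V).$$
Here $w=\dot xV$ and $|W|\le|U-V||V|$. By the arithmetic–geometric mean inequality,
$$\begin{aligned}
\mu_3\mathcal A&\le\mu_3\sqrt{1+c}\,|V|\sqrt{\dot x^2+\frac c{pq}|U-V|^2}\\
&\le\frac{1-c^2}{cp}|V|^2+\frac{p(1-c)}c\dot x^2+\theta_2|U-V|^2.
\end{aligned}$$
Also $d\omega(\zeta_1,\zeta_2)=\langle k,V\rangle$. Adding the last two estimates and using Lemma 2.5, we obtain
$$\partial_\sigma\big[\vartheta(\partial_t\mathcal Z)\big]-\partial_t\big[\vartheta(\partial_\sigma\mathcal Z)\big]
=d\vartheta(\zeta_1,\zeta_2)\le\mu_1\dot x^2-\frac\sigma2\partial_tE.$$

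Integrate over $[t_0,T]\times[\sigma_0,1]$. Let $T\to\infty$ and then $\sigma_0\to0$. The right side contributes at most $\mu_1\int_{t_0}^{t_1}\dot x^2dt+D|\dot y(t_0)|^2$. On the left, the edge $t=T$ disappears. The edge $\sigma=\sigma_0$ gives $-J(\bar\Gamma)$, by (2.9) and Lemma 2.3. The part $t\le t_1$ of the edge $\sigma=1$ gives $J(\Gamma)$.

Two arcs remain: the edge $t=t_0$, and the part $t\ge t_1$ of the edge $\sigma=1$. They are attached to $z(t_i)$ and have length at most $|\dot z(t_i)|$, for $i=0,1$ respectively. The Lipschitz bound for the flow gives $|\dot z(t_i+s)|\le e^{(K+1)s}|\dot z(t_i)|$ along the original solution. It follows that $|\vartheta|\le D(1+|z(t_i)|+|\dot z(t_i)|)$ on the corresponding arc. This proves (2.7). ∎

## 3. Strong convergence theorem

**Theorem 3.1.** *Let $\dim H<\infty$, assume (H1)–(H4), and suppose that*
$$\frac{\gamma^2\rho_1\rho_2}{\bar\gamma^2}<K(d_1,d_2).$$
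*If the sequence $z_n=(x_n,y_n)$ generated by (1.1) is bounded, then each of its cluster points solves (1.2). If, in addition, the solution set of (1.2) is totally disconnected, for instance finite, then $\{z_n\}$ converges to a solution. Boundedness holds whenever $f$ or $g$ has bounded range, in particular when $C$ is bounded.*

*Proof.* Put $\Delta_n=\alpha_n\beta_n$. For large $n$, we have $\|I-\alpha_nA\|\le1-\alpha_n\bar\gamma/2$. So, for $x^*\in\Omega_1$,
$$\|x_{n+1}-x^*\|\le(1-\bar\gamma\Delta_n/2)\|x_n-x^*\|+\Delta_n\|\gamma f(y_n)-Ax^*\|,$$
and similarly for $y_n$. If $f$ is bounded, then so are $\{x_n\}$, $\{g(x_n)\}$ and $\{y_n\}$, in turn. The case of bounded $g$ is symmetric.

From now on $\{z_n\}$ is bounded, and $\mathcal L$ is its compact set of cluster points. Let
$$G(x,y)=(\gamma f(y)-Ax,\ \gamma g(x)-Ay).$$
The solutions of (1.2) are exactly the rest points of (2.1). A *complete orbit* means a solution of (2.1) defined on all of $\mathbb R$. Let $Z$ be the piecewise linear path with $Z(\tau_n)=z_n$, where $\tau_n=\sum_{i<n}\Delta_i\to\infty$.

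**Step 1.** *We show that $\mathcal L$ is a connected subset of $\Omega$. Moreover, if $s_k\to\infty$, a subsequence of $Z(s_k+\cdot)$ converges locally uniformly to a complete orbit in $\mathcal L$.*

Put $\bar z_n=(u_n,v_n)$. By averagedness, there is $\nu>0$ with
$$\|\bar z_n-z^*\|^2\le\|z_n-z^*\|^2-2\nu\|z_n-\bar z_n\|^2\qquad(z^*\in\Omega).$$
The vector projected in (1.1) is $\bar z_n+\alpha_n\big(G(z_n)+(A\oplus A)(z_n-\bar z_n)\big)$. Expanding its squared distance from $z^*$ and using Young's inequality, we get
$$\|z_{n+1}-z^*\|^2\le\|z_n-z^*\|^2+2\Delta_n\langle G(z_n),z_n-z^*\rangle
-\nu\beta_n\|z_n-\bar z_n\|^2+D\alpha_n\Delta_n,\tag{3.1}$$
uniformly for $z^*$ in bounded subsets of $\Omega$.

Let $e_n=\operatorname{dist}(z_n,\Omega)$ and $\varepsilon>0$. By Lemma 2.1, (H4) and compactness, $\|z_n-\bar z_n\|$ is bounded away from zero on the indices with $e_n\ge\varepsilon$. Take $z^*=P_\Omega z_n$ in (3.1). For large $n$, the quantity $e_n^2$ decreases by a fixed amount when $e_n\ge\varepsilon$, and it never increases by more than $D\Delta_n$. Hence $e_n\to0$.

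Summing (3.1) with this $z^*$ held fixed gives
$$\|z_l-z_n\|\le2e_n+D\sqrt{\tau_l-\tau_n}\qquad(l\ge n).$$
Thus $\|z_{n+1}-z_n\|\to0$, so $\mathcal L$ is connected. The same estimate lets us apply the Arzelà–Ascoli theorem to the shifts of $Z$. By (3.1), every limit $z:\mathbb R\to\mathcal L$ satisfies
$$\|z(t)-z^*\|^2\le\|z(s)-z^*\|^2+2\int_s^t\langle G(z),z-z^*\rangle\qquad(s<t,\ z^*\in\Omega).$$
Taking $z^*=z(s)$ shows that $z$ is Lipschitz. Differentiation then gives $G(z)-\dot z\in N_\Omega(z)$ a.e.

**Step 2.** *We normalize the flow and settle the cases $K<1$ and $\min\{d_1,d_2\}=0$.*

The flow treats the two variables symmetrically, so assume $d_1\le d_2$. Pass to orthonormal coordinates in the affine hulls of the $\Omega_i$, and project the equations onto these hulls. Multiply time by $\bar\gamma$ and $y$ by $\bar\gamma/(\gamma\rho_2)$. Keeping the same letters, we obtain
$$\dot x\in f(y)-A_1x-N_{\Omega_1}(x),\qquad\dot y\in g(x)-A_2y-N_{\Omega_2}(y).\tag{3.2}$$
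Here $\langle A_iv,v\rangle\ge|v|^2$, the map $f$ is $K$-Lipschitz, and $g$ is $1$-Lipschitz. By Kirszbraun's theorem, we may regard $f$ and $g$ as defined everywhere.

For two solutions, let $R=|x-x'|^2+K|y-y'|^2$. Then $\dot R\le-2(1-\sqrt K)R$, and $\dot R\le-2R$ if $d_1=0$. So if $K<1$ or $d_1=0$, any two bounded complete orbits coincide. Such an orbit equals all its time shifts and is therefore constant. By Step 1, $\mathcal L$ consists of rest points.

It remains to treat $d_1=1$, with $K<K_*$ or $d_2=1$. Take $\mu,S,\pi$ from Lemma 2.5, and define $J$ by (2.6) using the flow of (3.2). Put
$$\bar y(\xi)=(A_2+N_{\Omega_2})^{-1}g(\xi),\qquad\Sigma(\xi)=(\xi,\bar y(\xi)).$$
The map $\bar y$ is $1$-Lipschitz. Fix $\xi_0\in\Omega_1$, let $\Sigma_\xi$ be the path $\Sigma$ run from $\xi_0$ to $\xi\in\Omega_1$, and define
$$\Psi(\xi)=J(\Sigma_\xi)-\frac\mu2A_1\xi^2,\qquad
\ell(z)=\Big(\int_0^{S+1}|\partial_t\phi_tz|^2dt\Big)^{1/2}.$$
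The function $\Psi$ is locally Lipschitz. The function $\ell$ vanishes at rest points, and it is continuous by (2.2) and Lemma 2.3.

**Step 3.** *We show that every orbit in $\mathcal L$ satisfies*
$$(\mu-\mu_1)\int_0^T\dot x^2dt\le\Psi(x(T))-\Psi(x(0))+D\big(\ell(z(0))+\ell(z(T))\big),\tag{3.3}$$
*with $D$ independent of the orbit and of $T\ge0$.*

Let $f_\varepsilon,g_\varepsilon$ be mollifications of $f,g$ at scale $\varepsilon$, and let $G_\varepsilon$ be the corresponding version of $G$. Let $\Pi_{i,\varepsilon}$ be the mollification of $(2\varepsilon)^{-1}\operatorname{dist}(\cdot,\Omega_i)^2$ at scale $\varepsilon^2$. This function is smooth, convex and nonnegative, and
$$\nabla\Pi_{i,\varepsilon}=\varepsilon^{-1}(I-P_{\Omega_i})+O(\varepsilon)$$
uniformly. The maps $f_\varepsilon$, $g_\varepsilon$, $m_\varepsilon=A_1+\nabla\Pi_{1,\varepsilon}$ and $M_\varepsilon=A_2+\nabla\Pi_{2,\varepsilon}$ satisfy (2.5).

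The associated flows have common Lipschitz bounds and converge on $\Omega$ to that of (3.2), by Lemma 2.2. Also $\bar y_\varepsilon\to\bar y$ locally uniformly. Indeed, for the normal vector $\mathbf n=g(\xi)-A_2\bar y(\xi)$, we have $M_\varepsilon(\bar y(\xi)+\varepsilon\mathbf n)=g(\xi)+O(\varepsilon)$, and $M_\varepsilon^{-1}$ is $1$-Lipschitz.

Let $z_\varepsilon$ be the smooth orbit starting at $z(0)$. Its initial speed is bounded independently of $\varepsilon$, so these orbits have a common Lipschitz constant on $[0,T+1]$. The penalties are nonnegative and tend to zero at $z(0)$. Hence, by Lemma 2.3 and (2.2),
$$\int_0^{T+1}|\dot z_\varepsilon|^2\le\int_0^{T+1}\langle G_\varepsilon(z_\varepsilon),\dot z_\varepsilon\rangle+o(1)
\longrightarrow\int_0^{T+1}|\dot z|^2.$$
Together with weak convergence, this gives $\dot z_\varepsilon\to\dot z$ in $L^2$, and a.e. along a subsequence. By Lemma 2.3, inequality (2.7) passes to the limit with $(t_0,t_1)=(t,T+t)$, for a.e. $t\in[0,1]$.

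Applying $\phi_s$ to $\Gamma$ shifts its time interval by $s$. Therefore
$$\Big|J(\Gamma)-\mu\int_{t_0}^{t_1}f(y)\dot x\,dt\Big|\le D\big(\ell(z(0))+\ell(z(T))\big).$$
By (2.2), $f(y)\dot x=\dot x^2+A_1x\dot x$. By Lemma 2.3(ii), $J(\bar\Gamma)=J(\Sigma_{x(t_1)})-J(\Sigma_{x(t_0)})$. Since speeds are bounded on $\mathcal L$, (2.7) becomes
$$\begin{aligned}
(\mu-\mu_1)\int_t^{T+t}\dot x^2\le{}&\Psi(x(T+t))-\Psi(x(t))\\
&+D\big(|\dot z(t)|+|\dot z(T+t)|+\ell(z(0))+\ell(z(T))\big).
\end{aligned}$$
Replacing $t$ by $0$ in the integral and in the two values of $\Psi$ costs at most $D(\ell(z(0))+\ell(z(T)))$. Averaging over $t\in[0,1]$ now gives (3.3).

**Step 4.** *Let $X$ be the set of first coordinates of rest points. We show that $\Psi(X)$ has measure zero.*

The rest points are the points $\Sigma(\xi)$ with $\xi\in X$. For each $s$, the Lipschitz paths $\phi_s\circ\Sigma$ and $\Sigma$ agree on $X$, so their derivatives agree a.e. on $X$. By Fubini's theorem,
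$$\Psi'(\xi)=\mu\big(f(\bar y(\xi))-A_1\xi\big)\quad\text{for a.e. }\xi\in X.$$
This vanishes at points of $X$ in the interior of $\Omega_1$. Since $\Psi$ is locally Lipschitz, $\Psi(X)$ is a null set.

**Step 5.** *We show that $\mathcal L$ consists of rest points.*

Let $\mathcal R$ be the compact set of rest points in $\mathcal L$. Regard $\Psi$ as a function on $\Omega$ through the first coordinate.

A bounded complete orbit with constant $x$ is constant, because the $y$-equation is then a strict contraction. By (3.3), every complete orbit in $\mathcal L$ has $\int_{\mathbb R}\dot x^2<\infty$. Limits of its time shifts towards $\pm\infty$ therefore have constant $x$. Hence
$$\text{every complete orbit in }\mathcal L\text{ has limit points in }\mathcal R\text{ as }t\to+\infty\text{ and as }t\to-\infty.\tag{3.4}$$

Suppose that $\Psi$ is not constant on $\mathcal R$. By Step 4, some level not attained on $\mathcal R$ divides it into nonempty compact sets $\mathcal R_+$ and $\mathcal R_-$, with $\min_{\mathcal R_+}\Psi>\max_{\mathcal R_-}\Psi$. Choose disjoint compact neighbourhoods $\mathcal U_\pm$ of these sets in $H\times H$. Make them so small that the right side of (3.3) is negative whenever $z(0)\in\mathcal U_+\cap\mathcal L$ and $z(T)\in\mathcal U_-\cap\mathcal L$.

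The path $Z$ visits both neighbourhoods at arbitrarily late times. So there are $s_k<s_k'$, with $s_k\to\infty$, such that $Z(s_k)\in\mathcal U_+$, $Z(s_k')\in\mathcal U_-$, and $Z$ avoids both sets in between.

If $s_k'-s_k$ has a bounded subsequence, Step 1 gives an orbit in $\mathcal L$ from $\mathcal U_+$ to $\mathcal U_-$, contrary to (3.3). Otherwise it gives a complete orbit in $\mathcal L$ that avoids the interiors of $\mathcal U_\pm$ for all $t>0$, contrary to (3.4). Thus $\Psi$ is constant on $\mathcal R$.

By Step 1, every point of $\mathcal L$ lies on a complete orbit in $\mathcal L$. Apply (3.3) between times tending to $-\infty$ and $+\infty$ along which this orbit approaches $\mathcal R$. The right side tends to zero. So $\dot x=0$, and the orbit is constant.

Finally, $\mathcal L$ is connected. If the solution set of (1.2) is totally disconnected, $\mathcal L$ is a single point. ∎

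Lemma 2.6 also gives a criterion of Bendixson type that does not require contraction of area.

**Corollary 3.2.** *A smooth, globally Lipschitz system (2.4) satisfying (2.5) with $K<\sqrt{9+6\sqrt3}$ has no nonconstant periodic solution. For $d\ge2$, the constant cannot be increased.*

*Proof.* Apply (2.7) over $n$ periods. Then $J(\bar\Gamma)=0$ and $J(\Gamma)=\mu\int\dot x^2$, while the error term does not depend on $n$. Letting $n\to\infty$ shows that $x$ is constant, and hence so is $y$. The linear system (4.1) below proves the last assertion. ∎

## 4. Examples

This section shows that the bounds in Theorem 3.1 cannot be increased.

**Example 4.1.** Let $K'>K(d_1,d_2)$, where $K(d_1,d_2)$ is finite. In $H=C=\mathbb R^{d_1+d_2}$, there are data satisfying (H1)–(H3) such that $\dim\Omega_i=d_i$, the maps $f,g$ are contractions, $K<K'$, and $(0,0)$ is the only solution of (1.2). For every choice of parameters in (H4) and almost every $(x_1,y_1)$, the iteration is bounded and does not converge.

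*Solution.* We first choose matrices $A_1,A_2$, strongly positive with coefficient $1$, and Lipschitz maps $f_0,g_0$, one of them bounded. The field
$$G_0(x,y)=(f_0(y)-A_1x,\ g_0(x)-A_2y)$$
will vanish only at $0$, and near $0$ it will be linear with a purely imaginary eigenvalue. Let $Q=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$ and $\nu>0$.

*Dimensions $(1,2)$.* For $k>0$, put $A_1=1$, $A_2=I+kQ$ and
$$a=\Big(k^2+3-\nu^2,\ \frac{2(1+\nu^2)}k\Big).$$
The linear system
$$\dot x=-x+\langle a,y\rangle,\qquad\dot y=-A_2y+(x,0)\tag{4.1}$$
has characteristic polynomial
$$(s+1)^3+(k^2-a_1)(s+1)+ka_2=(s^2+\nu^2)(s+3).$$
Let $g_0(x)=(x,0)$ and $f_0(y)=P_{[-1,1]}\langle a,y\rangle$. The product of their Lipschitz constants is $|a|$. For instance, $k=\nu=1$ gives $a=(3,4)$ and gain $5$. For $k^2=\sqrt3-1$,
$$\lim_{\nu\to0}|a|^2=(2+\sqrt3)^2+2(\sqrt3+1)=9+6\sqrt3.$$
So the gain is less than $K'$ for small $\nu$.

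A zero of $G_0$ satisfies $x=P_{[-1,1]}(tx)$, where $t=\langle a,A_2^{-1}(1,0)\rangle$. Evaluating the characteristic polynomial at $0$ gives $(1+k^2)(1-t)=3\nu^2$. Thus $t<1$, and the only zero is the origin.

*Dimensions $(2,2)$.* Take $A_1=A_2=I$, $g_0=I+\nu Q$ and $f_0=(I+\nu Q)P_{\mathbb B}$, where $\mathbb B$ is the unit disc. The gain is $1+\nu^2$, which is less than $K'$ for small $\nu$. The linear part has the eigenvalues $\pm i\nu$ on the diagonal $x=y$. A zero satisfies $y=(I+\nu Q)^2P_{\mathbb B}y$. Since $(I+\nu Q)^2$ turns every nonzero vector through an angle in $(0,\pi)$, the only zero is the origin.

The other dimensions are obtained by interchanging $x$ and $y$, and by adding uncoupled coordinates on which $A_i=I$.

Now write $H=\mathbb R^{d_1}\oplus\mathbb R^{d_2}$, with coordinate projections $P_1,P_2$. Put
$$F(x,y)=\langle P_2x,y-x\rangle,\qquad B_j=P_1,\qquad\lambda=\delta=\gamma=1,$$
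$$A=\varepsilon(A_1\oplus A_2),\qquad f=\varepsilon f_0P_2,\qquad g=\varepsilon g_0P_1.$$
Then $\Omega_1,\Omega_2$ are the two summands, $\bar\gamma=\varepsilon$, and $K$ is the gain computed above. Choose $\varepsilon$ so small that $f$, $g$ and $\varepsilon G_0$ are contractions. The iteration is bounded because $f$ or $g$ is bounded.

The vectors $\hat z_n=(P_1x_n,P_2y_n)$ satisfy
$$\hat z_{n+1}=\hat z_n+\varepsilon\alpha_n\beta_nG_0(\hat z_n).$$
Each step is a bi-Lipschitz homeomorphism. Let $\varphi$ be a complex left eigenvector of the linear part of $G_0$, for the eigenvalue $i\nu$. While $\hat z_n$ is near $0$, we have $|\varphi(\hat z_{n+1})|\ge|\varphi(\hat z_n)|$. Thus $\hat z_n\to0$ forces $\varphi(\hat z_n)=0$ for some $n$. This occurs only for a null set of starting points.

Step 1 of Theorem 3.1 does not use the bound on $K$, and it shows that any limit of the iteration solves (1.2). So no other limit is possible. ∎

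**Example 4.2.** Let $K>1$ and fix parameters satisfying (H4). In $H=C=\ell^2$, there are data with loop gain $K$, $A=I$ and $\Omega_1=\Omega_2=\{0\}$ for which some bounded run does not converge strongly to $(0,0)$.

*Solution.* Write superscripts for coordinates. Let $(Bx)^k=x^k/k$, $\kappa=\sqrt K$, and let $\mathbb B$ be the unit ball. Put
$$F(x,y)=\langle Bx,y-x\rangle,\quad B_j=B,\quad\lambda=\delta=1,\quad\gamma=2\kappa,\quad f=g=\tfrac12P_{\mathbb B}.$$
All runs are bounded, and nonnegative coordinates remain nonnegative.

For a nonnegative starting point, let $m_n^k=\min\{x_n^k,y_n^k\}$ and $R=1+\sup r_n$. We always have $m_{n+1}^k\ge(1-\beta_n)m_n^k$. When $x_n,y_n\in\mathbb B$, we also have
$$m_{n+1}^k\ge s_n^km_n^k,\qquad s_n^k=1+(\kappa-1)\alpha_n\beta_n-\frac Rk.$$
For $k>2R$, these factors lie in $[\frac12,\kappa]$, and they are less than $1$ for large $n$. Hence $M_k=\max_n\prod_{i<n}s_i^k$ is attained at some $n_k$. Since $\sum\alpha_n\beta_n=\infty$, we have $M_k\to\infty$, and therefore $n_k\to\infty$.

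Choose a nonnegative $x_1=y_1\in\ell^2$ with $\limsup_kM_kx_1^k=\infty$. If $x_n,y_n\in\mathbb B$ for all $n\ge n_0$, then for large $k$,
$$1\ge m_{n_k}^k\ge\Big(\frac{1-\sup\beta_n}\kappa\Big)^{n_0}M_kx_1^k,$$
which is impossible. ∎

## 5. Conclusion

For bounded runs in finite dimension under (H1)–(H4), the optimal bound on the loop gain is given by (1.3). When one solution set is one-dimensional and the other has higher dimension, the bound $1$ can be raised to $\sqrt{9+6\sqrt3}$ and no further. When both have dimension at least two, or when $H=\ell^2$, it cannot be raised.

Equality in the bound is not treated here. The example for $\sqrt{9+6\sqrt3}$ uses an operator $A$ that is not self-adjoint. Theorem 3.1 applies to self-adjoint operators as well, but the best constant for that subclass may be larger.
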